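# Privacy Amplification by Rearrangement and Tilting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of privacy amplification by iteration hide the gap between two runs by shifting each noise sample. For non-Gaussian noise this gives a rate governed by the Fisher information, although a plain sum of the same samples attains a better rate governed by the variance. We ask whether Lipschitz maps placed between the samples can take this extra privacy away, and show that they cannot. We first prove an exact comparison between chains of Markov operators and log-concave random walks on the line. Next we show that in every dimension the sharp Rényi privacy rate is set by the smallest eigenvalue of the noise covariance. Finally, we prove that for every non-singular noise with finite covariance, the worst-case privacy in the diffusion limit is exactly that of the Ornstein–Uhlenbeck mechanism. For Noisy SGD, the asymptotic Rényi bound improves by a factor of 2 with Laplace noise and by more than $d/3$ with $\ell_\infty$-norm noise.

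## 1 Introduction

A differentially private output can become more private when it passes through further random steps. The main example is amplification by iteration [Feldman et al., 2018], where noise alternates with contractive maps and only the last state is released. Balle et al. [2019] recast this phenomenon in terms of couplings and tested their bound on three examples. The bound is exact for iterated Gaussian noise, and it extends to Gaussian noise preceded by a Lipschitz map. For iterated Laplace noise it captures only part of the amplification.

These examples leave out one combination: *how private is non-Gaussian noise iterated with Lipschitz maps?* There are two plausible answers. After $r$ steps of Laplace noise of scale $\lambda$, starting from points at distance $\Delta$, the coupling bound on the Rényi divergence is asymptotic to $\alpha\Delta^2/(2r\lambda^2)$. With identity maps the true value is half of this, because the sum becomes Gaussian. Nonlinear maps destroy the sum, and the last state need not be close to Gaussian, so they might recover the missing factor.

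To our knowledge, the best previous bounds that do not depend on the diameter of the domain all shift the noise. Feldman et al. [2018] treat general noise in this way, and Bok et al. [2024] obtain hypothesis-testing guarantees for Gaussian noise. Altschuler and Chewi [2023] extend the method to Lipschitz Markov operators. For sums of i.i.d. vectors their bound involves the Fisher information matrix, and they conjecture that the inverse covariance can replace it. Fisher information is known to approach the inverse variance along sums [Johnson and Barron, 2004], by arguments that use the additive structure. Contraction coefficients give a different kind of bound on bounded domains [Asoodeh et al., 2020].

We show in three ways that linear maps are the worst case. Section 3 gives an exact result. If each operator in a chain hides its input as well as some log-concave noise on the line, then the chain hides its input as well as a weighted sum of these noises. The operators need not be additive, and the comparison holds for all privacy divergences at once.

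Section 4 treats additive noise in $\mathbb R^d$ without log-concavity. We replace the shift by a transport map that closes the gap only on average, and obtain the sharp asymptotic Rényi bound. For noise satisfying Assumption 1 below, this proves the replacement conjectured by Altschuler and Chewi and extends it to arbitrary contractions.

Section 5 drops the smoothness assumptions and covers noise, such as uniform noise, for which every shift has infinite Rényi cost. The Ornstein–Uhlenbeck mechanism of Balle et al. turns out to be the universal worst case in the diffusion limit. Proofs are in the appendix.

## 2 Background

We write $[a]_+=\max\{a,0\}$ and identify random variables with their laws inside divergences. Norms are Euclidean unless stated otherwise, and metric spaces are Polish.

**Divergences.** For $\gamma>0$, the hockey-stick divergence is $\mathsf D_\gamma(\mu\|\nu)=\sup_E(\mu(E)-\gamma\nu(E))$, and $\mathsf{TV}=\mathsf D_1$. For $\alpha>1$, the Rényi divergence is $\mathsf R_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\int(d\mu/d\nu)^\alpha d\nu$. The inequality $\mathsf W_\infty(\mu,\nu)\le t$ means that some coupling keeps the two samples within distance $t$ almost surely.

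**Differential Privacy.** A mechanism is $(\varepsilon,\delta)$-DP if $\mathsf D_{e^\varepsilon}\le\delta$ between its outputs on neighbouring datasets. It is $(\alpha,\epsilon)$-RDP if $\mathsf R_\alpha\le\epsilon$ between them. We write $(\mu,\nu)\preceq(\mu',\nu')$ if $\mathsf D_\gamma(\mu\|\nu)\le\mathsf D_\gamma(\mu'\|\nu')$ for all $\gamma>0$. Equivalently, one Markov operator carries $\mu'$ to $\mu$ and $\nu'$ to $\nu$ [Blackwell, 1953]. In particular, $\preceq$ orders all Rényi divergences.

**Noisy Iterations.** In a product $K_1\cdots K_r$ of Markov operators, $K_1$ acts first. An *$L$-Lipschitz noisy iteration* of length $r$ with noise $Z$ is the operator $Q(x)=\mathsf{Law}(X_r)$ given by
$$X_0=x,\qquad X_i=\psi_i(X_{i-1}+Z_i).$$
Here the $Z_i$ are independent copies of $Z$, and the maps $\psi_i:\mathbb R^d\to\mathbb R^d$ are $L$-Lipschitz with $L>0$. Projections onto closed convex sets can be absorbed into the $\psi_i$. We set
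$$N_r=\sum_{j=0}^{r-1}L^{-2j}.$$
If $\mathsf R_\alpha(Z+v\|Z)\le\alpha J\|v\|^2/2$ for all $v$, then [Altschuler and Chewi, 2023, Theorem 3.2]
$$\mathsf R_\alpha(Q(x)\|Q(x'))\le\frac{\alpha J\|x-x'\|^2}{2N_r}.\tag{1}$$

**Log-Concavity.** A real random variable is log-concave if it has a log-concave density. An integer random variable is log-concave if its support is an interval and its masses satisfy $p_k^2\ge p_{k-1}p_{k+1}$. Both classes are closed under independent sums.

## 3 Amplification From Rearrangement

The uniform mixing conditions of Balle et al. impose a single bound on all pairs of inputs. Our first result lets the bound depend on the distance between the inputs.

**Theorem 1.** *Let $K_i$ be a Markov operator from $\mathbb X_{i-1}$ to $\mathbb X_i$ for $i=1,\dots,r$, and let $Q=K_1\cdots K_r$.*

1. *Let $\zeta_1,\dots,\zeta_r$ be independent log-concave real variables, let $L>0$, and let $\mathbb X_0$ be a convex subset of a normed space. Suppose that for all $i,x,x'$,*
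$$(K_i(x),K_i(x'))\preceq(\zeta_i+d(x,x'),\zeta_i),\qquad \mathsf W_\infty(K_i(x),K_i(x'))\le L\,d(x,x').$$
*Then $(Q(x),Q(x'))\preceq(S+d(x,x'),S)$, where $S=\sum_iL^{-(i-1)}\zeta_i$.*

2. *Let $\zeta_1,\dots,\zeta_r$ be independent log-concave integer variables. Suppose that whenever $d(x,x')\le1$,*
$$(K_i(x),K_i(x'))\preceq(\zeta_i+1,\zeta_i),\qquad \mathsf W_\infty(K_i(x),K_i(x'))\le1.$$
*Then $(Q(x),Q(x'))\preceq(S+1,S)$ whenever $d(x,x')\le1$, where $S=\sum_i\zeta_i$.*

For symmetric noise both bounds are attained, by $K_i(x)=\mathsf{Law}(L(x+\zeta_i))$ on $\mathbb R$ and by $K_i(x)=\mathsf{Law}(x+\zeta_i)$ on $\mathbb Z$. Thus, for symmetric log-concave noise on the line, a linear map is the least private Lipschitz map, for every length and every divergence considered here. For additive Gaussian noise, part 1 also follows from shifted interpolation [Bok et al., 2024].

The proof rearranges an output event, one operator at a time, into sets $A_x\subseteq\mathbb R^r$ of noise values, in the manner of Ehrhard [1983]. A displacement of $x$ can then be charged to the $r$ coordinates in any proportions, and these proportions may depend on all the noise values. The monotonicity theorem of Efron [1965] supplies proportions that reveal only the sum. For one operator the rearrangement is the quantile transform of Awan and Vadhan [2021, Corollary 4.3].

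**Example 1 (Iterated Laplace).** The missing example from the introduction has the following answer, in any norm.

**Corollary 2.** *Let $Z$ have density proportional to $e^{-\|z\|/\lambda}$ for any norm on $\mathbb R^d$. Let $Q$ be a noisy iteration of length $r\ge2$ whose maps are 1-Lipschitz in that norm. Then*
$$\mathsf R_\alpha(Q(x)\|Q(x'))\le\frac{\alpha\|x-x'\|^2}{2(2r-3)\lambda^2}\qquad\text{for all }\alpha>1.$$

On the line, (1) has $r$ in place of $2r-3$.

**Example 2 (Local Dobrushin Conditions).** If $\mathsf{TV}(K_i(x),K_i(x'))\le\kappa\,d(x,x')$, the first hypothesis of part 1 holds with $\zeta_i$ uniform on $[0,1/\kappa]$. If $\mathsf{TV}(K_i(x),K_i(x'))\le1/2$ whenever $d(x,x')\le1$, the first hypothesis of part 2 holds with fair coins. Given the coupling hypothesis, such a chain is at least as private as the binomial mechanism. For total variation alone, bounds of order $r^{-1/2}$ are known for non-negatively curved chains [Münch and Salez, 2022].

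## 4 Amplification From Tilting

In $\mathbb R^d$, comparing each step with a one-dimensional noise can lose information. We now use the noise itself.

**Assumption 1.** The noise $Z$ has finite covariance $\Sigma$, with smallest eigenvalue $\sigma^2$. It has a positive density $p$ such that $\log p$ is locally Lipschitz. For some $J$, we have $\mathsf R_\alpha(Z+v\|Z)\le\alpha J\|v\|^2/2$ for all $v$ and all $\alpha>1$.

The last condition is the hypothesis of (1). It holds whenever $\log p$ is $\sqrt J$-Lipschitz, since $(\varepsilon,0)$-DP implies $(\alpha,\alpha\varepsilon^2/2)$-RDP [Bun and Steinke, 2016]. It passes to products with the same $J$.

**Theorem 3.** *Let $Z$ satisfy Assumption 1 and let $0<\sigma_0<\sigma$. There exist $r_0\in\mathbb N$ and $\vartheta>0$ such that every $L$-Lipschitz noisy iteration with $L\le1$ and length $r>r_0$ satisfies*
$$\mathsf R_\alpha(Q(x)\|Q(x'))\le\frac{\alpha\|x-x'\|^2}{2\sigma_0^2N_{r-r_0}}\qquad\text{whenever }\alpha\|x-x'\|\le\vartheta(r-r_0).\tag{2}$$
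*The constants depend only on $\sigma_0$, $J$ and the law of $Z$. If $Z$ has i.i.d. coordinates, they do not depend on $d$. Moreover, for $L=1$ and fixed $\alpha,\Delta$,*
$$\lim_{r\to\infty}\ r\sup_Q\sup_{\|x-x'\|\le\Delta}\mathsf R_\alpha(Q(x)\|Q(x'))=\frac{\alpha\Delta^2}{2\sigma^2}.\tag{3}$$

The right side of (2) is the sharp bound for Gaussian noise of variance $\sigma_0^2$ and an iteration that is $r_0$ steps shorter. The constant $J$ now affects only $r_0$ and $\vartheta$. The permitted range includes $\alpha\|x-x'\|$ of order $\sqrt r$, which is what conversion to $(\varepsilon,\delta)$-DP requires.

Applying (2) to $\Sigma^{-1/2}Z$ with identity maps gives the inverse covariance bound mentioned in the introduction:
$$\limsup_{r\to\infty}\mathsf R_\alpha\Big(v+\tfrac1{\sqrt r}\textstyle\sum_iZ_i\,\Big\|\,\tfrac1{\sqrt r}\sum_iZ_i\Big)\le\frac\alpha2\langle v,\Sigma^{-1}v\rangle .$$

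The proof uses a freedom that is present in the coupling argument of Balle et al. [2019, Theorem 2] but unused in their examples: the transport need not be a translation. To second order, the cheapest way to move the mean of $Z$ by $v$ is to multiply its density by $1+\langle\Sigma^{-1}(z-\mathsf EZ),v\rangle$. We approximate this tilt by a map $z\mapsto z+\tau(z)v$ with $\mathsf E\tau(Z)=I$. The remaining gap is then random, so we average over it instead of taking a supremum.

The field $\tau$ is an approximate normalized Stein kernel [Ledoux et al., 2015]. Non-constant vector fields were also used to bound the Fisher information of sums by Ball et al. [2003].

**Example 3 (Laplace and $\ell_\infty$ Noise).** For i.i.d. Laplace coordinates, $J=1/\lambda^2$ and $\sigma^2=2\lambda^2$. Hence (3) halves (1) in every dimension.

For the density proportional to $e^{-\|z\|_\infty}$ [Steinke and Ullman, 2016], the Fisher information matrix is $I/d$, so $J\ge1/d$. The covariance is $\frac{(d+1)(d+2)}3I$. Here (3) improves on (1) by a factor of more than $d/3$, although $r_0$ may depend on $d$.

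### 4.1 Noisy Projected SGD with Non-Gaussian Noise

Given a dataset $(z_1,\dots,z_n)$ and a closed convex set $\mathbb K$, noisy projected SGD starts from a data-independent $x_0$, computes
$$x_j=\Pi_{\mathbb K}\big(x_{j-1}-\eta(\nabla\ell(x_{j-1},z_j)+Z_j)\big),$$
and returns $x_n$. Privacy *at index $i$* refers to datasets that differ only in $z_i$.

**Corollary 4.** *Suppose that $\|\nabla\ell\|\le C$ and that each map $x\mapsto x-\eta\nabla\ell(x,z)$ is $L$-Lipschitz on $\mathbb K$, with $0<L\le1$. Let $Z,\sigma_0,r_0,\vartheta$ be as in Theorem 3, and suppose $m=n-i+1-r_0\ge1$. If $2\alpha C\le\vartheta m$, then the algorithm is $(\alpha,\alpha\epsilon_i)$-RDP at index $i$, where*
$$\epsilon_i=\frac{2C^2}{\sigma_0^2N_m}.$$

With small steps, smooth convex losses give $L=1$ and smooth strongly convex losses give $L<1$. Shifting yields $\epsilon_i=2JC^2/N_{m+r_0}$. The ratio of the two bounds tends to $J\sigma_0^2$ as $m\to\infty$ and $L\to1$, so the gains of Example 3 apply in both cases.

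## 5 Diffusion Limits

Our last result needs neither smoothness nor finite Rényi divergences. The Ornstein–Uhlenbeck mechanism with parameters $\theta\ge0$ and $\rho>0$ releases a sample from
$$P_t(x)=\mathcal N\Big(e^{-\theta t}x,\ \frac{\rho^2}{\theta}(1-e^{-2\theta t})I\Big).$$
Formulas at $\theta=0$ are read as limits.

**Theorem 5.** *Let $Z$ have finite covariance with smallest eigenvalue $2\rho^2$, and suppose its law is not singular with respect to Lebesgue measure. Fix $\theta\ge0$ and $t,\Delta,\gamma>0$. Let $Q$ range over the $e^{-\theta t/r}$-Lipschitz noisy iterations of length $r$ with noise $\sqrt{t/r}\,Z$. Then, for any unit vector $e$,*
$$\lim_{r\to\infty}\ \sup_Q\sup_{\|x-x'\|\le\Delta}\mathsf D_\gamma(Q(x)\|Q(x'))=\mathsf D_\gamma(P_t(\Delta e)\|P_t(0)).$$

The maps may change with the step and with $r$, so the iterations need not converge to any process. Their worst-case privacy converges nonetheless.

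The non-singularity condition is familiar from the central limit theorem in total variation [Prokhorov, 1952]. It cannot simply be dropped: lattice noise with identity maps gives mutually singular outputs for almost every gap.

**Example 4 (Uniform Noise).** If $Z$ is uniform on $[-a,a]^d$, every nonzero shift has infinite Rényi divergence, and (1) does not apply. Theorem 5 shows that in the limit this noise has the same worst-case privacy as $\mathcal N(0,\frac{a^2}3I)$.

## 6 Conclusion

Contractive maps cannot remove the privacy that non-Gaussian noise gains by accumulation. This holds exactly for symmetric log-concave noise on the line, and asymptotically for general noise in $\mathbb R^d$. We have not computed $r_0$ in Theorem 3, and we have only treated records that enter a single step. Explicit constants and an extension to multi-pass algorithms are natural next problems.

## A Proofs for Section 3

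In part 1 of Theorem 1, divide the metric of $\mathbb X_i$ by $L^i$ and divide $\zeta_i$ by $L^{i-1}$. This reduces the claim to $L=1$.

We treat both parts together. In part 1, set $\bar\zeta_i=\zeta_i$ and call every $t\ge0$ *admissible*. In part 2, set $\bar\zeta_i=\zeta_i+U_i$ with independent uniform $U_i\in[0,1)$, and call only $t=1$ admissible.

Let $G_i(z)=\mathsf P[\bar\zeta_i>z]$. This function is continuous, so $G_i(\bar\zeta_i)$ is uniform on $[0,1]$. For admissible $t$, the pair $(\bar\zeta_i+t,\bar\zeta_i)$ is equivalent to $(\zeta_i+t,\zeta_i)$ and has a monotone likelihood ratio. Half-lines are therefore most powerful tests. It follows that for every event $F$, if $d(x,x')\le t$ and $G_i(z+t)>0$, then
$$K_i(x)(F)>G_i(z)\ \Longrightarrow\ K_i(x')(F)>G_i(z+t).\tag{4}$$

**Lemma 6.** *For every event $E\subseteq\mathbb X_r$ there are Borel sets $A_x\subseteq\mathbb R^r$ such that $\mathsf P[\bar\zeta\in A_x]=Q(x)(E)$ and*
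$$A_x+te_j\subseteq A_{x'}$$
*for every coordinate vector $e_j$, whenever $t$ is admissible and $d(x,x')\le t$.*

*Proof.* By backward induction we construct sets $A^i_y\subseteq\mathbb R^{r-i}$, for $y\in\mathbb X_i$, with these two properties for the chain $K_{i+1}\cdots K_r$. Let $A^r_y$ be the one-point space $\mathbb R^0$ if $y\in E$, and empty otherwise. Given $A^i$, define
$$m(x,w)=K_i(x)\big(\{y:w\in A^i_y\}\big),$$
$$A^{i-1}_x=\{(z,w):G_i(z)<m(x,w)\text{ or }G_i(z)=0\}.$$
These objects are jointly measurable in all their arguments. For fixed $w$, we have $\mathsf P[(\bar\zeta_i,w)\in A_x^{i-1}]=m(x,w)$. Fubini's theorem then gives the probability identity.

Now let $d(x,x')\le t$ and $(z,w)\in A_x^{i-1}$. If $G_i(z+t)=0$, then $(z+t,w)\in A^{i-1}_{x'}$ by definition. Otherwise $G_i(z)>0$, so $m(x,w)>G_i(z)$, and (4) gives the same conclusion.

For a coordinate $e_j$ of $w$, couple $Y\sim K_i(x)$ and $Y'\sim K_i(x')$ within distance $t$. By induction, $w\in A^i_Y$ implies $w+te_j\in A^i_{Y'}$. Hence $m(x,w)\le m(x',w+te_j)$, and so $(z,w+te_j)\in A^{i-1}_{x'}$. ∎

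The next lemma is Efron's theorem in coupling form. We include a proof that covers both cases.

**Lemma 7.** *Let $s\le s'$ be points where the density or mass function of $S=\sum_i\zeta_i$ is positive. The laws of $\zeta$ given $S=s$ and given $S=s'$ have a coupling $(\zeta,\zeta')$ with $\zeta_i\le\zeta_i'$ for all $i$.*

*Proof.* The case $r=1$ is trivial. Let $f$ and $g$ be the densities or mass functions of $\zeta_1$ and of $\zeta_2+\dots+\zeta_r$. Given $S=s$, the law of $\zeta_1$ is proportional to $f(y)g(s-y)$. Since $g$ is log-concave, this law increases with $s$ in likelihood ratio order, and hence stochastically. Since $f$ is log-concave, the same holds for $s-\zeta_1$.

The quantile coupling therefore gives $\zeta_1\le\zeta_1'\le\zeta_1+s'-s$. Apply the induction hypothesis to the remaining variables, whose sums satisfy $s-\zeta_1\le s'-\zeta_1'$. ∎

*Proof of Theorem 1.* Fix $E,x,x'$. Let $\Delta=d(x,x')$ in part 1 and $\Delta=1$ in part 2. Couple the conditional laws at $s$ and $s+\Delta$ by Lemma 7, using the same $U_i$ in part 2. The vector $u=\bar\zeta'-\bar\zeta$ has non-negative entries with sum $\Delta$.

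We claim that $A_x+u\subseteq A_{x'}$ for every possible value of $u$. In part 2, $u$ is a coordinate vector, and this is Lemma 6. In part 1, cut the segment from $x$ to $x'$ into pieces of lengths $u_1,\dots,u_r$, and apply Lemma 6 with $e_j$ on piece $j$.

Define $\phi(s)=\mathsf P[\bar\zeta\in A_{x'}\mid S=s]$ where $S$ has positive density or mass, and $\phi(s)=1$ elsewhere. The claim gives $\mathsf P[\bar\zeta\in A_x\mid S=s]\le\phi(s+\Delta)$. Since $0\le\phi\le1$,
$$Q(x)(E)-\gamma Q(x')(E)\le\mathsf E\phi(S+\Delta)-\gamma\,\mathsf E\phi(S)\le\mathsf D_\gamma(S+\Delta\|S).\qquad∎$$

*Proof of Corollary 2.* By scaling, take $\lambda=1$. Let $x_t$ move along a segment at unit speed, and set $a(t)=\mathsf P[x_t+Z\in F]$. Unless $a$ is identically 0 or 1, both $\log a$ and $\log(1-a)$ are 1-Lipschitz. Thus $|a'|\le\min\{a,1-a\}$, which says that the standard Laplace quantile of $a(t)$ is 1-Lipschitz in $t$.

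Comparing with half-line tests gives $(x+Z,x'+Z)\preceq(\zeta+\Delta,\zeta)$, where $\zeta$ is standard Laplace and $\Delta=\|x-x'\|$. Using the same noise in both runs verifies the $\mathsf W_\infty$ hypothesis. By Theorem 1, it remains to bound $\mathsf R_\alpha(S+\Delta\|S)$ for a sum $S$ of $r$ standard Laplace variables.

This sum is a centred Gaussian with random variance $T\sim2\,\mathrm{Gamma}(r)$. Write its density as $e^{-V}$. Then $V'(s)=s\,\mathsf E[T^{-1}\mid S=s]$, and the conditional expectation decreases in $|s|$. Hence
$$V''\le\mathsf E[T^{-1}\mid S=0]=\frac{\mathsf ET^{-3/2}}{\mathsf ET^{-1/2}}=\frac1{2r-3}=:\beta .$$
Concavity of $V(s)-\beta s^2/2$ now gives
$$\alpha V(s-\Delta)-(\alpha-1)V(s)\ge V(s-\alpha\Delta)-\tfrac12\beta\alpha(\alpha-1)\Delta^2 .$$
Negating, exponentiating and integrating yields $\mathsf R_\alpha(S+\Delta\|S)\le\alpha\beta\Delta^2/2$. ∎

## B Proofs for Section 4

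Set $b=1/\sigma_0^2$ and fix $b_0$ with $1/\sigma^2<b_0<b$. We first construct the transport.

**Lemma 8.** *There are constants $A\ge1$ and $v_0>0$, and a Lipschitz matrix field $\tau$ with $\mathsf E\tau(Z)=I$ and $\|\tau\|_{\rm op}\le A$, such that the following holds whenever $\alpha>1$ and $\alpha\|v\|\le v_0$. The map $T_v(z)=z+\tau(z)v$ is a bi-Lipschitz bijection, and the density $q_v$ of $T_v^{-1}(Z)$ satisfies*
$$\mathsf R_\alpha(p\|q_v)\le\tfrac12\alpha b_0\|v\|^2,\qquad\|\tilde{\mathsf E}\tau-I\|_{\rm op}\le A\alpha\|v\|.$$
*Here $\tilde{\mathsf E}$ refers to the probability density proportional to $p^\alpha q_v^{1-\alpha}$. For i.i.d. coordinates, $A$ and $v_0$ do not depend on $d$.*

*Proof.* Since $p$ is positive and continuous, the functions $g/p$ with $g\in C_c^\infty$ and $\int g=0$ are dense among the mean-zero functions in $L^2(p)$. Choose a vector $g=(g_1,\dots,g_d)$ of such functions so that $h=g/p$ is close to $\Sigma^{-1}(z-\mathsf EZ)$. Then $\mathsf E[Zh(Z)^\top]$ is close to $I$, and $\mathsf E[hh^\top]$ is close to $\Sigma^{-1}$. After multiplying $g$ by a matrix close to $I$, we have
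$$\int z\,g(z)^\top dz=I,\qquad\|\mathsf E[hh^\top]\|_{\rm op}<b_0 .$$

A function in $C_c^\infty$ with zero integral is the divergence of a $C_c^\infty$ vector field. Write $g_j=-\operatorname{div}\Xi_j$, and let $\tau$ have columns $\Xi_j/p$. Then $\tau$ is Lipschitz and compactly supported. Integration by parts gives $\mathsf E\tau(Z)=\int zg^\top=I$.

For small $v$, the map $T_v$ is a bi-Lipschitz bijection that equals the identity outside a fixed compact set. We have $q_v(z)=p(T_vz)\det\nabla T_v(z)$. Write $q_v/p=1+y_v$, so that $\mathsf Ey_v(Z)=0$ and $|y_v|\le c\|v\|$ for a constant $c$. At almost every $z$, the density $p$ is differentiable and
$$y_v=\frac{\operatorname{div}(p\tau v)}p+o(\|v\|)=-\langle h,v\rangle+o(\|v\|).$$
Bounded convergence gives $\mathsf Ey_v^2=\mathsf E\langle h,v\rangle^2+o(\|v\|^2)$. By Taylor's theorem,
$$e^{(\alpha-1)\mathsf R_\alpha(p\|q_v)}=\mathsf E(1+y_v)^{1-\alpha}\le1+\tfrac12\alpha(\alpha-1)(1-c\|v\|)^{-\alpha-1}\,\mathsf Ey_v^2 .$$
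This proves the first bound when $v_0$ is small enough. The density defining $\tilde{\mathsf E}$ equals $p\cdot(1+O(\alpha\|v\|))$ uniformly, which proves the second.

For i.i.d. coordinates, place the one-dimensional field on the diagonal of $\tau$. Then all the densities are products, the divergences add, and $\tilde{\mathsf E}\tau$ is diagonal. The one-dimensional constants therefore apply. ∎

Fix $\alpha$. For $a\ge0$, define
$$\varphi_a(u)=b\|u\|^2+4J[\|u\|-a]_+^2 .$$
Call an operator $Q$ *$(k,a)$-regular* if, for all $x,x'$,
$$\mathsf R_\alpha(Q(x)\|Q(x'))\le\frac\alpha2\,k\,\varphi_a\Big(\frac{x-x'}k\Big).$$
The second term in $\varphi_a$ pays for reverting to shifts when the gap is too large to tilt.

**Lemma 9.** *There are $k_0,\vartheta>0$, depending only on $b,b_0,J,A,v_0$, such that every $(k,a)$-regular operator $Q$ has the following properties.*

1. *If $\psi$ is $L$-Lipschitz, then $x\mapsto Q(\psi(x))$ is $(k/L^2,La)$-regular.*
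2. *If $k\ge k_0$ and $\alpha a\le\vartheta$, then $x\mapsto\mathsf{Law}(x+Z)Q$ is $(k+1,a)$-regular.*

*Proof.* The first claim follows from the identity $k\varphi_a(Lw/k)=k'\varphi_{La}(w/k')$, where $k'=k/L^2$.

For the second, put $w=x-x'$ and $v=w/(k+1)$. Let $R$ be the divergence to be bounded, and let $\lambda=\alpha(\alpha-1)/2$. Generate the first output by drawing $\xi\sim p$ and applying $Q$ at $x+\xi$. Generate the second by drawing $\xi\sim q_v$ and applying $Q$ at $x'+T_v\xi$. Revealing $\xi$ can only increase the divergence, so
$$e^{(\alpha-1)R}\le\int p(\xi)^\alpha q_v(\xi)^{1-\alpha}\exp\Big(\lambda k\,\varphi_a\Big(\frac{w-\tau(\xi)v}k\Big)\Big)d\xi.\tag{5}$$

If $\|v\|\ge2a$, use (5) with the translation $\tau\equiv I$ in place of the field of Lemma 8. Since $(w-v)/k=v$ and $J\|v\|^2\le\varphi_a(v)$, we get
$$\tfrac2\alpha R\le J\|v\|^2+k\varphi_a(v)\le(k+1)\varphi_a(v).$$

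Otherwise $\alpha\|v\|\le2\vartheta$, and Lemma 8 applies once $2\vartheta\le v_0$. Put $H=b+4J$. The squared distance to a ball has a 2-Lipschitz gradient, so $\nabla\varphi_a$ is $2H$-Lipschitz, and it vanishes at 0. Since $(w-\tau v)/k=v+(I-\tau)v/k$,
$$k\varphi_a\Big(\frac{w-\tau v}k\Big)\le k\varphi_a(v)+Y+\frac{4HA^2}k\|v\|^2,\qquad Y=\langle\nabla\varphi_a(v),(I-\tau)v\rangle .$$
Lemma 8 gives $|Y|\le4HA\|v\|^2$ and $\tilde{\mathsf E}Y\le2HA\alpha\|v\|^3$. By Hoeffding's lemma,
$$\tfrac1\lambda\log\tilde{\mathsf E}e^{\lambda Y}\le2HA\alpha\|v\|^3+4H^2A^2\alpha^2\|v\|^4 .$$
Substituting these bounds into (5) gives
$$\tfrac2\alpha R\le k\varphi_a(v)+\Big(b_0+\frac{4HA^2}{k_0}+4HA\vartheta+16H^2A^2\vartheta^2\Big)\|v\|^2 .$$
Choose $k_0$ and $\vartheta$ so that the bracket is at most $b$. The right side is then at most $(k+1)\varphi_a(v)$. ∎

*Proof of Theorem 3.* Let $r_0=\lceil Jk_0/b\rceil$ and $m=r-r_0$. Consider the operator consisting of $\psi_m$ followed by the last $r_0$ steps. By (1), it is $(k_0,\vartheta/\alpha)$-regular.

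Prepend the remaining $m$ noise additions and $m-1$ maps using Lemma 9. Since $L\le1$, its hypotheses hold throughout. We find that $Q$ is $(k,a)$-regular with $k\ge N_m$ and $a=L^{m-1}\vartheta/\alpha$. By the AM–GM inequality,
$$ka\ge\frac\vartheta\alpha\sum_{j=0}^{m-1}L^{m-1-2j}\ge\frac{\vartheta m}\alpha\ge\|x-x'\| .$$
The second term of $\varphi_a$ thus vanishes, and (2) follows. Letting $\sigma_0\uparrow\sigma$ gives the upper bound in (3).

For the lower bound, take identity maps and a gap of length $\Delta$ along an eigenvector with eigenvalue $\sigma^2$. Project the outputs onto this vector and standardize. This gives $\mu=\mathsf{Law}(Y_r+u)$ and $\nu=\mathsf{Law}(Y_r)$, where $u=\Delta/(\sigma\sqrt r)$ and $Y_r$ converges in law to $\mathcal N(0,1)$. For $f\in C_c^\infty$, Hölder's inequality and Taylor expansion give
$$\begin{aligned}\tfrac1\alpha\mathsf R_\alpha(\mu\|\nu)&\ge\tfrac1{\alpha-1}\log\mathsf Ee^{(\alpha-1)uf(Y_r+u)}-\tfrac1\alpha\log\mathsf Ee^{\alpha uf(Y_r)}\\&=u^2\big(\mathsf Ef'(Y_r)-\tfrac12\operatorname{Var}f(Y_r)\big)+O(u^3).\end{aligned}$$
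Let $r\to\infty$, and then let $f$ approach the identity through smooth cutoffs. The bracket tends to $1/2$. ∎

*Proof of Corollary 4.* Condition on $x_{i-1}$, whose law is the same for both datasets. Put $y_j=\nabla\ell(x_{j-1},z_j)-x_{j-1}/\eta$, so that $x_j=\Pi_{\mathbb K}(-\eta(y_j+Z_j))$. The two values of $y_i$ differ by at most $2C$. For $j\ge i$, the state $y_{j+1}$ is the same $L$-Lipschitz function of $y_j+Z_j$ in both runs, and the output is a function of $y_n+Z_n$. Apply (2) with $r=n-i+1$. Joint convexity of $e^{(\alpha-1)\mathsf R_\alpha}$ removes the conditioning. ∎

## C Proofs for Section 5

Without smoothness, tilting leaves a small residual gap. The next lemma removes it.

**Lemma 10.** *If the law of $Z$ is not singular, there is a constant $c$ such that every 1-Lipschitz noisy iteration $Q$ of length $n$ satisfies*
$$\mathsf{TV}(Q(y),Q(y'))\le c\,(1+\|y-y'\|)/\sqrt n .$$

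*Proof.* Write the law of $Z$ as a mixture that gives weight $\pi>0$ to an absolutely continuous variable $Z'$. Translation is continuous in $L^1$, so there is $u>0$ such that $\mathsf{TV}(Z'+v,Z')\le1/2$ whenever $\|v\|\le u$.

Condition on which steps use $Z'$ and on the noise values at all other steps. What remains is a 1-Lipschitz map followed by a 1-Lipschitz noisy iteration with noise $Z'$ and length $M\sim\mathrm{Bin}(n,\pi)$. Apply part 2 of Theorem 1 with the metric $\|\cdot\|/u$ and fair coins. For $\|y-y'\|\le u$, the conditional total variation is at most the largest mass of $\mathrm{Bin}(M,\frac12)$, which is at most $(M+1)^{-1/2}$. The expectation of this bound is at most $(\pi n)^{-1/2}$. For general $y,y'$, subdivide the segment between them. ∎

*Proof of Theorem 5.* Rescale space so that the noise is $Z$ and the gap is at most $\Delta_r=\Delta\sqrt{r/t}$. Write $L=e^{-\theta t/r}$ and $\sigma^2=2\rho^2$. Then
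$$\frac{\Delta_r^2}{\sigma^2N_r}\longrightarrow\omega:=\frac{\theta\Delta^2}{\rho^2(e^{2\theta t}-1)} .$$
The claimed limit equals $\delta(\omega):=\mathsf D_\gamma(\mathcal N(\sqrt\omega,1)\|\mathcal N(0,1))$.

For the lower bound, take $\psi_i(x)=Lx$ and a gap along an eigenvector with eigenvalue $\sigma^2$. The weights $L^{-j}$ lie in $[1,e^{\theta t}]$, so the Lindeberg central limit theorem applies. Half-space tests then give $\delta(\omega)$ in the limit.

For the upper bound, fix any sequence of iterations and starting points, and fix $b>1/\sigma^2$.

*The tilt.* Let $P$ be the law of $Z$. For a large ball $B$, let $m_B=\mathsf E[Z\mid Z\in B]$ and define
$$\Sigma_B=\mathsf E\big[(Z-m_B)(Z-m_B)^\top1_B(Z)\big],\qquad h(z)=\Sigma_B^{-1}(z-m_B)1_B(z).$$
Then $h$ is bounded, $\mathsf Eh=0$ and $\mathsf E[Zh^\top]=I$. If $B$ is large enough, $\mathsf E[hh^\top]=\Sigma_B^{-1}$ has norm at most $b$. For small $v$, the measure $P^v=(1+\langle h,v\rangle)P$ is a probability law with mean $\mathsf EZ+v$.

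Define an operator $H_v$ that keeps its input $z$ with probability $\min\{1,(1+\langle h(z),v\rangle)^{-1}\}$. Otherwise it draws from the law proportional to $[-\langle h,v\rangle]_+P$. Then $P^vH_v=P$. A change occurs with probability $O(\|v\|)$, and only between two points of $B$. Hence, for $\tilde Z\sim P^v$ and $Z\sim H_v(\tilde Z)$,
$$\mathsf E[\tilde Z-Z]=v,\qquad\mathsf E\|\tilde Z-Z\|^2\le c\|v\|.\tag{6}$$

*The two runs.* Let $m=r-\lceil r^{3/4}\rceil$, and define
$$a_i=\frac{\Delta_rL^{-(i-1)}}{N_m},\qquad s_i=L^i\Delta_r\Big(1-\frac{N_i}{N_m}\Big).$$
Then $s_0=\Delta_r$, $s_i=L(s_{i-1}-a_i)\ge0$ and $s_m=0$. Also $a_i=O(r^{-1/2})$, and $\sum_{i\le m}a_i^2=\Delta_r^2/N_m\to\sigma^2\omega$.

For $m$ steps, run $X$ from $x$ with noises $Z_i$ and run $\tilde X$ from $x'$ with noises $\tilde Z_i$. Put $w_i=X_i-\tilde X_i$, and let $v_i$ be the projection of $w_{i-1}$ onto the centred ball of radius $a_i$. We use two probability measures:

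- Under $\mathsf P$, draw $\tilde Z_i\sim P^{v_i}$ and then $Z_i\sim H_{v_i}(\tilde Z_i)$. Then $X$ is a true run from $x$.
- Under $\mathsf P'$, draw $\tilde Z_i\sim P$ and then $Z_i\sim H_{v_i}(\tilde Z_i)$. Then $\tilde X$ is a true run from $x'$.

The likelihood ratio is
$$\Lambda=\frac{d\mathsf P}{d\mathsf P'}=\prod_{i\le m}(1+y_i),\qquad y_i=\langle h(\tilde Z_i),v_i\rangle .$$

*The residual gap.* Let $g_i=[\|w_i\|-s_i]_+$, so that $g_0=0$. Since $\psi_i$ is $L$-Lipschitz and $L\le1$,
$$g_i\le\big[\|w_{i-1}-(\tilde Z_i-Z_i)\|-(s_{i-1}-a_i)\big]_+ .$$
If $\tilde Z_i-Z_i$ is replaced by its conditional mean $v_i$, the right side becomes $g_{i-1}$. The squared distance to a ball has a 2-Lipschitz gradient, so (6) gives $\mathsf Eg_i^2\le\mathsf Eg_{i-1}^2+ca_i$ under $\mathsf P$. Summing over $i$ yields $\mathsf E\|w_m\|=O(r^{1/4})$.

Let $Q'$ consist of the last $r-m$ steps. By Lemma 10, the total variation between $Q(x)$ and $\mathsf{Law}_{\mathsf P}(\tilde X_m)Q'$ is $O(r^{-1/8})$. Since $Q(x')=\mathsf{Law}_{\mathsf P'}(\tilde X_m)Q'$, data processing gives
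$$\mathsf D_\gamma(Q(x)\|Q(x'))\le\mathsf E'[\Lambda-\gamma]_++O(r^{-1/8}).$$

*The privacy cost.* Under $\mathsf P'$, the $y_i$ are martingale differences of size $O(r^{-1/2})$, with conditional variances $c_i\le ba_i^2$. Let $\Lambda^*$ be $\Lambda$ multiplied by the factors $1\pm\sqrt{ba_i^2-c_i}$, with independent fair signs. By Jensen's inequality, $\mathsf E'[\Lambda-\gamma]_+\le\mathsf E'[\Lambda^*-\gamma]_+$.

The $2m$ martingale differences in $\Lambda^*$ have size $O(r^{-1/2})$. Their total conditional variance is deterministic and tends to $\omega'=b\sigma^2\omega$. By the martingale central limit theorem, their sum converges in law to $\mathcal N(0,\omega')$. The sum of their squares converges to $\omega'$ in $L^2$, and the sum of their absolute cubes tends to 0. Hence $\log\Lambda^*$ converges in law to $\mathcal N(-\omega'/2,\omega')$. Since $\mathsf E'\Lambda^*=1$,
$$\mathsf E'[\Lambda^*-\gamma]_+=1-\mathsf E'\min\{\Lambda^*,\gamma\}\longrightarrow\delta(\omega').$$
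Letting $b\downarrow1/\sigma^2$ completes the proof. ∎
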